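# Global Guarantees of Entropic Optimal Transport Clustering for Gaussian Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport (OT) is an alternative to the likelihood for fitting Gaussian mixtures. Whether it removes bad local optima has so far been studied for two components or for particular configurations of centers. This paper treats all local minima of the population loss when $N$ equally weighted centers are fitted to an arbitrary $k$-component location mixture. On the line, every local minimum is within $\varepsilon$ of the true mixing distribution once $N\ge N_0(k,\varepsilon)$, whatever the means and weights. For a fixed mixture, the error has the optimal order $1/N$. The likelihood of the same model admits no such $N_0$. In any dimension, every local minimum is accurate up to a noise-level term and a term of order $1/N$. The former cannot be dropped: in every dimension $d\ge2$, some equally weighted mixture has a spurious local minimum for every multiple $N$ of $k$. The main difficulty is that stationarity gives no equation for the weights. We overcome it by showing that within-cluster variances alone certify global optimality on the line.

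**Index Terms.** Gaussian mixture, entropic optimal transport, Sinkhorn EM, local minima, total positivity.

## I. Introduction

Gaussian mixtures are a basic model for clustering and density estimation. Each observation comes from one of several Gaussian components, and its label is hidden. The task is to recover the means and weights of the components.

Moment methods solve this task without assuming that the means are separated [1], [2]. In practice, local search by the expectation-maximization (EM) algorithm [3] is more common, although the likelihood has arbitrarily bad local maxima for three equally weighted components on the line [4]. A third approach minimizes an entropic OT loss [5], which forces each center to receive a prescribed share of the data. The corresponding iteration is Sinkhorn EM [6]. Equal shares among many centers are also used in representation learning [7]. Experiments have suggested that transport losses avoid the bad optima of the likelihood [8].

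On the theoretical side, EM converges globally for two balanced components [9], [10]. With trainable weights, global convergence has been obtained for over-parameterized gradient EM on well-separated mixtures [11], and recently for EM on univariate mixtures [12]. Less is known about the OT loss. Mena et al. [6] and Gonzalez and Mena [13] analyzed Sinkhorn EM for two components. Mena [14] noted the lack of a mathematical treatment of its local optima, and studied the bad configurations known for the likelihood.

These works leave three questions about the OT loss open. Firstly, is there a guarantee for *every* local minimum when the number of components is arbitrary? Secondly, can it hold without separation and without knowledge of the weights? Thirdly, do enough centers always remove the spurious minima?

We answer these questions for the population loss. Our contributions are the following.

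- On the line, every local minimum is $\varepsilon$-accurate once the number of centers exceeds a threshold depending only on $k$ and $\varepsilon$. For a fixed mixture, the error is $O(1/N)$. The likelihood with equal weights has no such threshold, even for $k=3$.
- In any dimension, we bound the error of every local minimum explicitly, with no assumption on the means or weights.
- In dimension at least two, we construct a spurious local minimum that survives arbitrary over-parameterization. Thus arbitrary accuracy is guaranteed exactly when $d=1$.

Section II sets up the problem and Section III describes the algorithms. The results are stated in Section IV and proved in Section V. Section VI lists what remains open.

## II. Problem Formulation

### A. Basic Notations

We write $|\cdot|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix and $\varphi$ for the standard Gaussian density on $\mathbb R^d$. For probability measures $\alpha,\rho$, let
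$$W_1(\alpha,\rho)=\inf\mathbb E|U-V|,\qquad \overline W(\alpha,\rho)=\inf\mathbb E\min\{|U-V|,1\},$$
where the infima run over couplings of $U\sim\alpha$ and $V\sim\rho$.

**Definition 1.** A real function or finite sequence $g$ *has $m$ peaks* if there are $y_0<\dots<y_{2m}$ with
$$g(y_{2l-1})>\max\{g(y_{2l-2}),g(y_{2l})\},\qquad l=1,\dots,m.$$
The $m+1$ points with even index are its *valleys*. If there are no such points, $g$ has *fewer than $m$ peaks*. The latter property is preserved by pointwise limits.

### B. Problem Statement

The data follow
$$Y=\mu_J+Z,\qquad \mathbb P(J=j)=\rho_j>0,\qquad Z\sim\mathcal N(0,\mathrm{Id}),$$
where $\mu_1,\dots,\mu_k\in\mathbb R^d$ are distinct and $Z$ is independent of $J$. Distances are thus measured in units of the known noise level. Let $\rho=\sum_j\rho_j\delta_{\mu_j}$, and let $\nu=\rho*\varphi$ be the density of $Y$. Let $R$ be the diameter of the set of means, and $d_0\le\min\{d,k-1\}$ the dimension of its affine hull.

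We fit centers $\theta=(\theta_1,\dots,\theta_N)$, which may coincide, and estimate $\rho$ by $\alpha_\theta=N^{-1}\sum_i\delta_{\theta_i}$. The entropic OT loss is
$$L(\theta)=\min\big\{\mathbb E[-\log\varphi(Y-\theta_I)]+\mathrm{MI}(I;Y)\big\}.\tag{1}$$
The minimum runs over couplings of $Y$ with a label $I$ that is uniform on $\{1,\dots,N\}$, and $\mathrm{MI}$ is the mutual information.

The negative log-likelihood of the same model is $\ell(\theta)=-\mathbb E\log(\alpha_\theta*\varphi)(Y)$. One has $L\ge\ell$, with equality if $\alpha_\theta=\rho$ [6]. Hence, whenever $\alpha_\theta=\rho$ is attainable, it characterizes the global minimizers of $L$. Our aim is to determine how far from $\rho$ a *local* minimizer can be.

## III. Sinkhorn EM Algorithms

### A. The Basic Iteration

For any centers $\theta_i$ and positive weights $w_i$ summing to one, put
$$p(y)=\sum_iw_i\varphi(y-\theta_i),\qquad r_i(y)=\frac{w_i\varphi(y-\theta_i)}{p(y)},\qquad h=\frac\nu p,\qquad D=\varphi*h.$$
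Up to an additive constant, $D$ is Lindsay's gradient function [15]. The *$i$-th cluster* $P_i$ is the probability density proportional to $r_i\nu$. Differentiating under the integral gives
$$\int r_i\nu=w_iD(\theta_i),\qquad \mathbb E_{P_i}[Y-\theta_i]=\frac{\nabla D(\theta_i)}{D(\theta_i)},\qquad \mathbb E_{P_i}[(Y-\theta_i)^{\otimes2}]=\mathrm{Id}+\frac{\nabla^2D(\theta_i)}{D(\theta_i)}.\tag{2}$$

Consider the convex function
$$\Psi(\theta)=\min_{c\in\mathbb R^N}\Big\{\mathbb E\log\sum_ie^{\theta_i\cdot Y+c_i}-\frac1N\sum_ic_i\Big\}.$$
The expression in braces is smooth, jointly convex, and unchanged by a common shift of the $c_i$. On $\{\sum_ic_i=0\}$ it is coercive in $c$ and has a positive definite Hessian. The minimizer there is therefore unique and smooth in $\theta$.

The minimizer defines the *Sinkhorn weights* $w_i\propto e^{c_i+|\theta_i|^2/2}$. They are the unique weights with $\int r_i\nu=1/N$ for all $i$, and we use them unless stated otherwise. By the Gibbs variational principle, the optimal coupling in (1) is $\mathbb P(I=i\mid Y,J)=r_i(Y)$, and
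$$L(\theta)=\frac{|\theta|^2}{2N}-\Psi(\theta)+\text{const}=\max_{w>0}\Big\{\frac1N\sum_i\log w_i-\mathbb E\log p(Y)\Big\}+\text{const}.\tag{3}$$
The implicit function theorem gives
$$\nabla_i\Psi=\frac1N\mathbb E_{P_i}Y,\qquad v^\top\nabla^2\Psi\,v=\min_{a\in\mathbb R^N}\mathbb E\operatorname{Var}(v_I\cdot Y+a_I\mid Y).\tag{4}$$

**Algorithm 1 (Sinkhorn EM [6]).** At step $t$:

1. Compute the Sinkhorn weights and the clusters $P_i$ of $\theta^t$.
2. Set $\theta_i^{t+1}=\mathbb E_{P_i}Y$ for every $i$.

### B. The Iteration with a Curvature Step

Algorithm 1 never separates two equal centers. A standard negative-curvature step [16] removes this defect.

**Algorithm 2.** At step $t$:

1. Obtain $\theta'$ from $\theta^t$ by one step of Algorithm 1.
2. If $\nabla^2L(\theta')\succeq0$, set $\theta^{t+1}=\theta'$. Otherwise take a unit eigenvector $v$ for the smallest eigenvalue, and let $\theta^{t+1}$ minimize $L$ on $\{\theta'+sv:|s|\le1\}$.

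## IV. Main Results

**Definition 2.** A point $\theta$ is *stable* if $\nabla L(\theta)=0$ and $\nabla^2L(\theta)\succeq0$. It is *weakly stable* if $\nabla L(\theta)=0$ and $\operatorname{Cov}(P_i)\preceq\mathrm{Id}$ whenever $\theta_i$ coincides with another center.

Local minimizers are stable, and stable points are weakly stable by Lemma 1 below. The covariance condition is the splitting criterion of deterministic annealing [17].

### A. Performance on the Line

The first result allows arbitrary weights $w$.

**Theorem 1.** *Let $d=1$. Take any finite set of centers and any positive weights summing to one. If every cluster $P_i$ has mean $\theta_i$ and variance at most $1$, then $\sum_iw_i\delta_{\theta_i}=\rho$.*

**Remark 1.** When the weights are optimized, as in [12], stationarity also gives $D(\theta_i)=1$ for all $i$. Here the critical values $D(\theta_i)$ are unrelated, so counting the crossings of one level does not suffice. We count peaks instead.

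**Theorem 2.** *Let $d=1$. For every $k$ and $\varepsilon>0$ there is $N_0(k,\varepsilon)$ with the following property. For every mixture with at most $k$ components and every $N\ge N_0$, every weakly stable point satisfies*
$$\overline W(\alpha_\theta,\rho)\le\varepsilon.$$

The means may be arbitrarily close or arbitrarily far apart, and the weights may be arbitrarily small.

**Theorem 3.** *Let $d=1$. For every $\rho$ there is a constant $C_\rho$ such that, for all $N$, every weakly stable point satisfies*
$$W_1(\alpha_\theta,\rho)\le C_\rho/N.$$

**Remark 2.** This order is optimal for every $\rho$ with $k\ge2$. Let $\mu_1<\mu_2$ be the two smallest means. For infinitely many $N$, the number $N\rho_1$ is at distance at least $1/3$ from the integers. Comparing distribution functions on $(\mu_1,\mu_2)$ then gives $W_1(\alpha_\theta,\rho)\ge(\mu_2-\mu_1)/(3N)$ for every $\theta$.

The following adaptation of the construction in [4] shows that Theorem 2 fails for the likelihood. It is proved in the Appendix.

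**Example 1.** Let $N\ge2$, $a\ge5\sqrt{\log N}$ and $\rho=\frac13(\delta_{-a}+\delta_a+\delta_{6a})$. Then $\ell$ has a local minimizer with $\overline W(\alpha_\theta,\rho)\ge2/3$ and $W_1(\alpha_\theta,\rho)\ge2(a-1)/3$.

### B. Performance in General Dimension

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d$, $\rho$ and $N$, every stable point satisfies*
$$W_1(\alpha_\theta,\rho)\le C\,d_0\sqrt{d_0+\log(2+R)}+\frac{4kR}N.$$

For the mixture of Example 1, this bound is $O(\sqrt{\log a})$ as soon as $N\ge a$. The likelihood has a local optimum with error of order $a$ for all $2\le N\le e^{a^2/25}$.

**Theorem 5.** *Let $d\ge2$. There are a multiple $k$ of $10$, a uniform distribution $\rho$ on $k$ points, and a uniform distribution $\alpha\neq\rho$ on ten points with the following property. For every multiple $N$ of $10$, the loss $L$ has a local minimizer with $\alpha_\theta=\alpha$. In particular, $L$ has a spurious local minimum for $N=k,2k,3k,\dots$*

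### C. Performance of the Algorithms

**Theorem 6.** *(i) From any initial value, the iterates of Algorithm 2 are bounded and all their limit points are stable. These points therefore obey Theorem 4, and also Theorems 2 and 3 if $d=1$.*

*(ii) Let $d=1$ and start Algorithm 1 from any distinct centers. If the iterates converge, their limit is weakly stable and obeys Theorems 2 and 3.*

## V. Proofs of the Main Results

Lemmas 1, 4 and 5 are proved in the Appendix.

**Lemma 1.** *(i) $\nabla L(\theta)=0$ if and only if each $P_i$ has mean $\theta_i$.*

*(ii) If $\theta$ is stable, then for each $v$ there is $a\in\mathbb R^N$ with $\mathbb E\operatorname{Var}(v_I\cdot Y+a_I\mid Y)\le|v|^2/N$.*

*(iii) Stable points are weakly stable.*

*(iv) If each $\theta_i$ is a local maximizer of $D$, then $\theta$ is a local minimizer of $L$. It is strict if all these maxima are strict.*

### A. Proof of Theorem 1

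We use two classical facts on total positivity, a theory with earlier applications to mixtures [18].

**Proposition 1.** *(a)* [19] *Let $t_1<\dots<t_m$, $n_i\ge1$ and $n=\sum_in_i$. Order the functions $y^le^{t_iy}$, $0\le l<n_i$, first by $i$ and then by $l$. Their evaluation matrix at any $y_1<\dots<y_n$ has positive determinant.*

*(b)* [20], [21] *A square matrix whose minors are all positive is a product of positive diagonal matrices and matrices $\mathrm{Id}+sE_{l,l\pm1}$ with $s\ge0$, where $E_{l,l'}$ is a matrix unit.*

The next proof reads (b) as repeated corner cutting, an idea from curve design [22].

**Lemma 2.** *Let $\lambda,\omega$ be nonzero, finitely supported positive measures on $\mathbb R$, where $\omega$ has $m$ atoms. Then $g=(\lambda*\varphi)/(\omega*\varphi)$ has fewer than $m$ peaks.*

*Proof.* Suppose that $g$ has $m$ peaks. The defining inequalities are strict, so they survive the addition of sufficiently light atoms to $\lambda$. We may thus assume that $\lambda+\omega$ has atoms $t_1<\dots<t_n$ with $n\ge2m+1$. Extend the points of Definition 1 to $y_1<\dots<y_n$, and set
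$$A_{jl}=e^{y_jt_l},\qquad u_l=\lambda(\{t_l\})e^{-t_l^2/2},\qquad c_l=(\lambda+\omega)(\{t_l\})e^{-t_l^2/2}.$$
The sequence $(Au)_j/(Ac)_j=g(y_j)/(1+g(y_j))$ has $m$ peaks.

Factor $A$ by Proposition 1, and apply the factors one at a time to the pair $(u,c)$. The second vector stays positive. Let $f$ be the sequence of entrywise ratios. A diagonal factor leaves $f$ unchanged. Any other factor replaces one entry $f_l$ by
$$f_l'=(1-\kappa)f_l+\kappa f_{l'},\qquad l'=l\pm1,\quad0\le\kappa<1.$$

If the new sequence has $m$ peaks, so does the old one. This is clear unless $l$ is among the $2m+1$ selected indices. Suppose it is a peak, the case of a valley being symmetric. If $f_l\ge f_l'$, keep the same indices. Otherwise $f_{l'}>f_l'$. Then $l'$ is not selected, since it would be a valley next to the peak $l$, and we can replace $l$ by $l'$.

Hence the original sequence $u_l/c_l\in[0,1]$ has $m$ peaks. Its $m+1$ valleys have values below $1$, so each is an atom of $\omega$. This is a contradiction. ∎

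**Lemma 3.** *Let $g$ be real analytic on $\mathbb R$, with $|g|+|g'|\le Ce^{C|y|}$ and fewer than $m$ peaks. Suppose that $G=\varphi*g$ satisfies $G'(t_i)=0$ and $G''(t_i)\le0$ at points $t_1<\dots<t_m$. Then $g$ is constant.*

*Proof.* Suppose not. The zeros of $g'$ are isolated, and $g'$ changes sign from $+$ to $-$ at most $m-1$ times. Take $T$ so large that all sign changes lie in $(-T,T)$. List these points, and append $T$ if $g'\le0$ near $+\infty$. The list has at most $2m-1$ entries. Add points below $-T$ to obtain $z_1<\dots<z_{2m-1}$.

Let $q_T(y)$ be the determinant of the functions $e^{t_1y},ye^{t_1y},\dots,e^{t_my},ye^{t_my}$ evaluated at $z_1,\dots,z_{2m-1},y$. By Proposition 1(a), it is positive for $y>z_{2m-1}$ and changes sign exactly at the $z_l$. Thus $q_Tg'\ge0$ on $(-T,T)$.

Expand along the last row. The coefficient of $ye^{t_iy}$ is $(-1)^{2m+2i}$ times a determinant of the type in Proposition 1(a), so it is positive. Normalize the coefficient vector and let $T\to\infty$ along a subsequence. We obtain a nonzero function
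$$q(y)=\sum_i(a_i+b_iy)e^{t_iy},\qquad b_i\ge0,\qquad qg'\ge0\ \text{ on }\mathbb R.$$
Since $G'(t)=\int g'(y)\varphi(y-t)\,dy$ and $G''(t)=\int(y-t)g'(y)\varphi(y-t)\,dy$, it follows that
$$0<\int qg'\varphi=\sum_ie^{t_i^2/2}\big[(a_i+b_it_i)G'(t_i)+b_iG''(t_i)\big]\le0,$$
a contradiction. ∎

***Proof of Theorem 1.*** Merge equal centers, leaving $m$ distinct ones. By (2), $D'=0$ and $D''\le0$ at each of them. By Lemma 2, $h$ has fewer than $m$ peaks. It is a ratio of positive exponential sums, so Lemma 3 applies and $h$ is constant. Thus $\nu=p$, and the mixing distributions agree. ∎

### B. Proofs of Theorem 2 and Theorem 3

**Lemma 4.** *Let $d=1$ and $\alpha_\theta\ne\rho$. Count zeros with multiplicity.*

*(i) $D'$ has at most $2k-1$ real zeros.*

*(ii) If $D'=0$ and $D''\le0$ at $\tau_1<\dots<\tau_n$, then $D'$ has at least $2n-1$ zeros in $[\tau_1,\tau_n]$.*

By (i), a stationary point has at most $2k-1$ distinct centers. In this subsection we merge equal centers into *atoms* $\tau_i$, adding their weights $w_i$ and their masses $\alpha_i$. Then
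$$\alpha_i=w_iD(\tau_i),\qquad \nu=\sum_i\alpha_iP_i.\tag{5}$$

***Proof of Theorem 2.*** Suppose that there are mixtures $\rho^n$ and weakly stable points with $N_n\to\infty$ and $\overline W(\alpha^n,\rho^n)>\varepsilon$.

**Step 1: Division into groups.** Pass to a subsequence along which the numbers of means and atoms are constant, all masses converge, and all pairwise differences of means and atoms converge in $[-\infty,\infty]$. Group the means and atoms according to whether their mutual distances stay bounded.

Call an atom *heavy* if its limiting mass is positive. A heavy atom eventually contains at least two centers. Its cluster then has mean $\tau_i^n$ and variance at most $1$.

**Step 2: The limit within one group.** Fix a group and translate it so that its members converge. Let $H$ index its heavy atoms. Let $\bar\rho$ be the limit of the part of $\rho^n$ in the group, and put $\bar\nu=\bar\rho*\varphi$. Then $\nu^n\to\bar\nu$ locally uniformly.

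In (5), the terms of atoms that are not heavy have vanishing mass. The terms of heavy atoms in other groups vanish on compact sets, by Chebyshev's inequality. The terms in $H$ are tight. Therefore
$$f_n:=\sum_{i\in H}\alpha_i^nP_i^n\longrightarrow\bar\nu\quad\text{in }L^1(\mathbb R).$$

If $H$ is empty, then $\bar\rho=0$. Otherwise normalize $(w_i^n)_{i\in H}$ to sum to one, and pass to a limit $\bar w$. For $i\in H$,
$$\alpha_i^nP_i^n=\frac{w_i^n\varphi(\cdot-\tau_i^n)}{\sum_{l\in H}w_l^n\varphi(\cdot-\tau_l^n)}\,f_n\longrightarrow\frac{\bar w_i\varphi(\cdot-\bar\tau_i)}{\sum_{l\in H}\bar w_l\varphi(\cdot-\bar\tau_l)}\,\bar\nu=:\bar\alpha_i\bar P_i\tag{6}$$
in $L^1$. Since $\bar\alpha_i=\lim\alpha_i^n>0$, we have $\bar w_i>0$. By uniform integrability, $\bar P_i$ has mean $\bar\tau_i$. By Fatou's lemma, its variance is at most $1$.

**Step 3: Identification of the limit.** Apply Theorem 1 to the normalized measure $\bar\rho$ and the weights $\bar w$. It gives $\bar\rho=\bar\rho(\mathbb R)\sum_{i\in H}\bar w_i\delta_{\bar\tau_i}$. Integrating (6) now yields $\bar\alpha_i=\bar\rho(\mathbb R)\bar w_i$.

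Thus $\alpha^n$ and $\rho^n$ have the same limit within each of the finitely many groups. Coupling them group by group gives $\overline W(\alpha^n,\rho^n)\to0$, a contradiction. ∎

***Proof of Theorem 3.*** Constants may depend on $\rho$, and the means are in increasing order. Suppose that $NW_1(\alpha_\theta,\rho)\to\infty$ along a sequence of weakly stable points. Stationarity gives $\mathbb E|\theta_I|\le\mathbb E|Y|$, so $W_1$ is bounded and $N\to\infty$.

**Step 1: Structure of the atoms.** By Theorem 2 and Lemma 4(i), for each $j$ there is an atom $\tau_j\to\mu_j$ whose mass stays bounded away from zero. Hence $D''(\tau_j)\le0$ for large $N$.

By Lemma 4, all zeros of $D'$ lie in $[\tau_1,\tau_k]$, and no further atom has $D''\le0$. The remaining atoms are therefore at most $k-1$ single centers in this interval.

As all atoms are bounded, $C^{-1}e^{-C|y|}\le h\le Ce^{C|y|}$. So $D$ is bounded above and below on $[\tau_1,\tau_k]$. By (5), the remaining atoms have total weight $O(1/N)$, while $w_1,\dots,w_k$ are bounded below. Theorem 1 applies to any limit of these $k$ weights, so $w_j\to\rho_j$.

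**Step 2: Linearization.** Let $\tilde w$ be $(w_1,\dots,w_k)$ normalized to sum to one, and put
$$\tilde h=\frac{\nu}{\sum_{j\le k}\tilde w_j\varphi(\cdot-\tau_j)},\qquad\epsilon_N=\sum_{j\le k}\big(|\tau_j-\mu_j|+|\tilde w_j-\rho_j|\big)\to0.$$
Then
$$|h-\tilde h|\le CN^{-1}e^{C|y|},\qquad|\tilde h-1|\le C\epsilon_Ne^{C|y|}.\tag{7}$$
If $N\epsilon_N$ were bounded along a subsequence, (5) and (7) would give $\alpha_j=\rho_j+O(1/N)$, and hence $W_1=O(1/N)$. Therefore $N\epsilon_N\to\infty$.

Along a subsequence, $(h-1)/\epsilon_N$ and $(\tilde h-1)/\epsilon_N$ then converge pointwise to the same function
$$g(y)=\frac1{\nu(y)}\sum_j\big[a_j+\rho_jb_j(y-\mu_j)\big]\varphi(y-\mu_j),\qquad\sum_j(|a_j|+|b_j|)=1,\quad\sum_ja_j=0.$$
This function is not constant, because $g\not\equiv0$ and $\int g\nu=0$. It has fewer than $k$ peaks, by Lemma 2 applied to $\tilde h$. By (7) and dominated convergence, $(\varphi*g)'(\mu_j)=0$ and $(\varphi*g)''(\mu_j)\le0$ for all $j$. This contradicts Lemma 3. ∎

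### C. Proof of Theorem 4

We use Pisier's inequality [23]: for a smooth function $b$ with integrable gradient,
$$\mathbb E|b(Z)-\mathbb Eb(Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla b(Z)|.\tag{8}$$
Let $\bar\theta(y)=\sum_ir_i(y)\theta_i$. Then $\nabla r_i=r_i(\theta_i-\bar\theta)$ and $\nabla\bar\theta(y)=\operatorname{Cov}(\theta_I\mid Y=y)$. Translate so that $\mu_1=0$.

**Step 1: Reduction to $d=d_0$.** Let $e$ be orthogonal to all means. Stationarity and Gaussian integration by parts give
$$\mathbb E(e\cdot\theta_I)^2=\mathbb E[(e\cdot\bar\theta(Y))(e\cdot Z)]=\mathbb E\operatorname{Var}(e\cdot\theta_I\mid Y).$$
Comparing the first and last terms shows that $e\cdot\bar\theta(Y)=0$ almost surely. The middle term then vanishes, so $e\cdot\theta_i=0$ for all $i$.

Thus the centers lie in the span of the means, and the $r_i$ depend only on the projection onto it. If $d_0=0$ we are done. Otherwise we may assume $d=d_0\ge1$.

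**Step 2: The posterior variance.** Put $S_i=\mathbb E_{P_i}|Y-\theta_i|$ and $S=N^{-1}\sum_iS_i$. Integration by parts gives
$$V:=\mathbb E|\theta_I-\bar\theta(Y)|^2=\mathbb E[Z\cdot\theta_I]=d+\mathbb E[Z\cdot(\theta_I-Y)].$$
Let $A=\sqrt d+2\sqrt{\log(2d(R^2+d))}$. Stationarity and Gaussian concentration give, respectively,
$$\mathbb E|Y-\theta_I|^2\le R^2+d,\qquad\mathbb E[|Z|^2;|Z|>A]\le\sqrt3\,d\,e^{-(A-\sqrt d)^2/4}\le\frac1{R^2+d}.$$
Splitting at $|Z|=A$ and using the Cauchy–Schwarz inequality, we obtain
$$V\le d+1+AS.\tag{9}$$

**Step 3: Choice of a direction.** Averaging over the sphere gives a unit vector $e_i$ with $\mathbb E_{P_i}|e_i\cdot(Y-\theta_i)|\ge\sqrt{2/(\pi d)}\,S_i$. Let $m_i$ be the median of $e_i\cdot Y$ under $P_i$, and set $\xi_i(y)=\operatorname{sign}(e_i\cdot y-m_i)$. Then
$$\mathbb E_{P_i}\xi_i(Y)=0,\qquad\mathbb E_{P_i}[\xi_i(Y)\,e_i\cdot Y]=\mathbb E_{P_i}|e_i\cdot Y-m_i|\ge\frac{S_i}{\sqrt{2\pi d}}.\tag{10}$$

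As in discrepancy rounding [24], take a vertex $s$ of the nonempty polytope
$$\big\{s\in[-1,1]^N:\ \mathbb E[s_I\xi_I(Y)\mid J=j]=0,\ j=1,\dots,k\big\}.$$
The set $B=\{i:|s_i|<1\}$ has at most $k$ elements. Apply Lemma 1(ii) with $v_i=s_ie_i$. It provides $F=v_I\cdot Y+a_I$ such that $b(y)=\mathbb E[F\mid Y=y]$ satisfies $\mathbb E(F-b(Y))^2\le1$.

**Step 4: The within-cluster error.** Since
$$\nabla b(y)=\mathbb E[v_I\mid Y=y]+\operatorname{Cov}(\theta_I,F\mid Y=y),$$
we have $\mathbb E|\nabla b(Y)|\le1+\sqrt V$. Let $b_j=\mathbb E[b(Y)\mid J=j]$. By (10), the constraints on $s$, and (8) applied within each component,
$$\frac1{N\sqrt{2\pi d}}\sum_{i\notin B}S_i\le\mathbb E[s_I\xi_I(Y)F]=\mathbb E[s_I\xi_I(Y)(F-b_J)]\le1+\sqrt{\pi/2}\,(1+\sqrt V).$$
For the remaining indices, $S_i\le2\mathbb E_{P_i}|Y|$ gives
$$\frac1N\sum_{i\in B}S_i\le\frac{2kR}N+2\sqrt d.$$
Together with (9), these bounds yield $S\le C(d+\sqrt{dAS})+2kR/N$. Hence $S\le C'dA+4kR/N$. Finally, $W_1(\alpha_\theta,\rho)\le\mathbb E|\theta_I-\mu_J|\le S+\sqrt d$ and $A\le C\sqrt{d+\log(2+R)}$. ∎

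### D. Proof of Theorem 5

A *sextic* will mean a real polynomial of degree at most six on $\mathbb R^2$.

**Lemma 5.** *There is a sextic $P$ with ten nondegenerate local minimizers $\hat x_1,\dots,\hat x_{10}$ such that no nonzero nonnegative sextic vanishes at all of them.*

We construct a planar mixture whose function $D$ is, after rescaling, close to $-P$.

**Step 1: Prescribing moments.** Let $\chi(t)=(t^\gamma)_{|\gamma|\le6}\in\mathbb R^{28}$. The vector $\hat\chi=\frac1{10}\sum_i\chi(\hat x_i)$ is interior to the convex cone generated by $\chi(\mathbb R^2)$. Indeed, a supporting hyperplane at $\hat\chi$ would give a sextic excluded by Lemma 5.

Take a simplex in this cone with $\hat\chi$ in its interior. Barycentric coordinates give finitely many points $t_j$ and affine functions $q_j$ such that $q_j(z)\ge0$ and $\sum_jq_j(z)\chi(t_j)=z$ for all $z$ near $\hat\chi$.

Fix a small $\eta>0$. Let $B_i$ be the closed ball of radius $\eta$ around $\hat x_i$. We may assume that these balls are disjoint and that $\nabla^2P\succ0$ on them. Let $\mathcal K$ be the compact convex set of pairs $(x,w)$ with $x_i\in B_i$, $\sum_iw_i=1$ and $|w_i-\frac1{10}|\le\eta$. For $(x,w)\in\mathcal K$, a vector $\zeta=(\zeta_\gamma)_{1\le|\gamma|\le6}$ with $|\zeta|\le\eta$, and a small $s>0$, define
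$$\theta_i=sx_i,\qquad\omega=\sum_iw_i\delta_{\theta_i},\qquad\rho=\sum_jq_j\Big(\sum_iw_i\chi(x_i)+(0,\zeta)\Big)\delta_{st_j}.$$
Then $\rho$ is a probability measure, and the moment of $\rho-\omega$ of order $\gamma$ is $s^{|\gamma|}\zeta_\gamma$ for $1\le|\gamma|\le6$.

**Step 2: Prescribing $D$.** Form $p$ and $D$ with the weights $w$. We have
$$D(u)-1=\int K(u,u')\,d(\rho-\omega)(u'),\qquad K(u,u')=\int\frac{\varphi(y-u)\varphi(y-u')}{p(y)}\,dy.$$
As $s\to0$, the kernel $K$ tends to $e^{u\cdot u'}$ with all derivatives, uniformly on compact sets and over $\mathcal K$. Taylor expansion in $u'$ gives, uniformly for $|u|\le1$ and $|\beta|\le7$,
$$\partial^\beta(D-1)(u)=\sum_{1\le|\gamma|\le6}\frac{\partial_u^\beta\partial_{u'}^\gamma K(u,0)}{\gamma!}\,s^{|\gamma|}\zeta_\gamma+O(s^7).\tag{11}$$

At $u=0$, the coefficient matrix indexed by $1\le|\beta|,|\gamma|\le6$ tends to the identity. Hence the equations
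$$\partial^\beta D(0)=-s^{13-|\beta|}\partial^\beta P(0),\qquad1\le|\beta|\le6,\tag{12}$$
can be written as $\zeta=T(\zeta)$, where $T$ is affine and $|T_\gamma(\zeta)|\le Cs^{7-|\gamma|}$ for $|\zeta|\le\eta$. For small $s$, $T$ is a contraction of this ball. We take $\zeta$ to be its fixed point, which is continuous in $(x,w)$.

Now $s^{|\gamma|}\zeta_\gamma=O(s^7)$. By (11), $D-1$ and its derivatives up to order seven are $O(s^7)$. With (12), this gives
$$s^{-13}\big[D(sz)-D(0)\big]=P(0)-P(z)+O(s)\tag{13}$$
in $C^2$ on bounded sets of $z$.

**Step 3: A fixed point.** By (13), for small $s$ the function $D(s\,\cdot)$ has a negative definite Hessian on each $B_i$. It has a unique maximizer $x_i'$ there, which is interior. Let $w_i'\propto1/D(sx_i)$, normalized to sum to one. The map $(x,w)\mapsto(x',w')$ is continuous and sends $\mathcal K$ into itself.

At a Brouwer fixed point, the numbers $w_iD(\theta_i)$ are equal. They sum to one by (2), so $w$ is the vector of Sinkhorn weights. Moreover,
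$$\nabla D(\theta_i)=0,\qquad\nabla^2D(\theta_i)\prec0,\qquad i=1,\dots,10.\tag{14}$$
By Lemma 1(iv), $\theta$ is a strict local minimizer for $N=10$.

**Step 4: Equal weights and replication.** Approximate $\rho$ weakly by uniform distributions on $k$ distinct points of a fixed compact set, with $k\to\infty$ through multiples of $10$. The ten-center losses and the Sinkhorn weights converge locally uniformly in $\theta$. The perturbed losses therefore have local minimizers converging to $\theta$, and these satisfy (14) for large $k$. Fix one such $k>10$, and let $\alpha$ be the uniform distribution on the ten centers.

Repeating every center equally often leaves $p$ and $D$ unchanged. Lemma 1(iv) then gives a local minimizer for each multiple $N$ of $10$. For $d>2$, place the construction in a coordinate plane. Then $D$ depends only on those two coordinates, and Lemma 1(iv) still applies. If $k$ divides $N$, then $\rho$ is attainable and the local minimum is not global. ∎

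### E. Proof of Theorem 6

(i) By (4), the EM step is $\theta'=N\nabla\Psi(\theta)$. Jensen's inequality gives $|\theta'|^2\le N\mathbb E|Y|^2$, so the iterates are bounded. Convexity of $\Psi$ and (3) give
$$L(\theta')\le L(\theta)-\frac{|\theta'-\theta|^2}{2N}.$$
The curvature step does not increase $L$. Hence $L(\theta^t)$ decreases to a limit $L_\infty$, the EM increments tend to zero, and every limit point $\theta$ is stationary.

Suppose that $\nabla^2L(\theta)$ has a negative eigenvalue. Along a subsequence, the chosen eigenvectors converge to some $v$ with $v^\top\nabla^2L(\theta)v<0$. Then $L(\theta+sv)<L_\infty$ for some $|s|\le1$. The line search would eventually reach a value below $L_\infty$, which is impossible.

(ii) By (2), $\theta_i^{t+1}=\Lambda_t'(\theta_i^t)$, where $\Lambda_t(x)=x^2/2+\log D_t(x)$. The number $\Lambda_t''(x)$ is the variance of the density proportional to $\varphi(\cdot-x)h_t$. It is positive, so distinct centers remain distinct.

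The limit $\theta$ is stationary. Suppose that $\theta_i=\theta_j$ for some $i\ne j$ and that $\operatorname{Var}(P_i)>1$. Then $\Lambda_t''>1$ near $\theta_i$ for large $t$. The nonzero gap $|\theta_i^t-\theta_j^t|$ eventually increases, contradicting its convergence to zero. ∎

## VI. Conclusion

With enough equally weighted centers, all local minima of the entropic OT loss recover a Gaussian mixture on the line to any prescribed accuracy. The required number does not depend on the means or weights, unlike for the likelihood. In higher dimensions, all local minima are accurate up to a noise-level term, but spurious minima can persist.

Several questions remain open. Our threshold $N_0(k,\varepsilon)$ comes from compactness and is not explicit. We have not decided whether spurious minima exist for an equally weighted mixture on the line with $N=k$. For Algorithm 1, convergence of the iterates is assumed rather than proved. Finally, all results concern the population loss, and finite-sample versions would be useful.

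## Appendix

*Proof of Lemma 1.* Parts (i) and (ii) follow from (3) and (4).

For (iii), let $\theta_1=\theta_2$. Equal masses force $r_1=r_2$. Take $v=(e,-e,0,\dots,0)$ with $|e|=1$. Keeping only the variance within the pair $\{1,2\}$, we get for every $a$
$$\mathbb E\operatorname{Var}(v_I\cdot Y+a_I\mid Y)\ge\mathbb E\Big[2r_1(Y)\Big(e\cdot Y+\frac{a_1-a_2}2\Big)^2\Big]\ge\frac2N\operatorname{Var}_{P_1}(e\cdot Y).$$
Now use (ii).

For (iv), let $p$ and $D$ belong to $\theta$. Given other centers $\theta'$, put $w_i'=1/(ND(\theta_i'))$ and $p'=\sum_iw_i'\varphi(\cdot-\theta_i')$. Jensen's inequality gives $\mathbb E\log(p'/p)(Y)\le\log\sum_iw_i'D(\theta_i')=0$. The maximum in (3) needs no normalization of $w$, so
$$L(\theta')-L(\theta)\ge\frac1N\sum_i\log\frac{D(\theta_i)}{D(\theta_i')}.\qquad∎$$

*Proof of Lemma 4.* If $h$ were constant, then $p=\nu$, $D\equiv1$ and $\alpha_\theta=\rho$. So $h$ is not constant. By Lemma 2, $1/h$ has fewer than $k$ peaks. Thus $h'$ has $s\le2k-1$ sign changes.

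Suppose that $D'$ has zeros $t_i$ of multiplicities at least $n_i$, with $\sum_in_i=s+1$. Then $h'\varphi$ is orthogonal to all $y^le^{t_iy}$ with $l<n_i$. By Proposition 1(a), a nonzero combination $q$ of these functions changes sign exactly where $h'$ does. Then $\int qh'\varphi\neq0$, a contradiction. This proves (i).

For (ii), each of the $n-1$ gaps supplies one extra zero. If a gap contains no zero, there are two cases. If $D'>0$ on it, its left endpoint is a multiple zero. If $D'<0$ on it, its right endpoint is a multiple zero. At an endpoint used by both adjacent gaps, $D'$ changes sign, so the multiplicity is odd and at least three. ∎

*Proof of Lemma 5.* We start from Robinson's form [25], whose extremality was shown in [26]:
$$\mathcal R=(x^2+y^2-z^2)(x^2-y^2)^2+z^2(x^2-z^2)(y^2-z^2).$$
It is symmetric in $x^2,y^2,z^2$ and vanishes at the ten projective points
$$(1,\pm1,\pm1),\qquad(1,\pm1,0),\qquad(1,0,\pm1),\qquad(0,1,\pm1).$$
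Call them $u_1,\dots,u_{10}$. Near $(1,1,1)$, with $z=1$, $a=x^2-1$ and $b=y^2-1$, the quadratic part is $(a-b)^2+ab$. Near $(1,1,0)$, with $y=1$, it is $2a^2+z^2$. So all ten zeros are nondegenerate local minima. No four are collinear, since $\mathcal R$ would then vanish on a line.

Firstly, a form $G$ of degree six that is singular at all ten points is a multiple of $\mathcal R$. To see this, subtract a multiple of $\mathcal R$ so that $G(0,0,1)=0$. Each line $x=\pm y$ contains three double zeros and $(0,0,1)$, so $G$ vanishes on it. Each of the four lines $x\pm y\pm z=0$ contains three double zeros and a further point of one of the first two lines. So $G$ is a multiple of the product of these six linear forms. That product is nonsingular at $(1,1,1)$, and hence $G=0$.

Secondly, forms of degree six span a space of dimension $28<30$. So there are $\eta_i\in\mathbb R^3$, not all zero, with $\sum_i\eta_i\cdot\nabla G(u_i)=0$ for all such forms. Choose a linear form $l$ that is nonzero at every $u_i$ and at some $\eta_i$. Identify the plane $\{l=1\}$ with $\mathbb R^2$. Let $x_i$ represent $u_i$ there, and let $P_0$ be the restriction of $\mathcal R$. By Euler's identity, the relation becomes
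$$\sum_i\big[\lambda_iG(x_i)+\xi_i\cdot\nabla G(x_i)\big]=0\quad\text{for all sextics }G,\tag{15}$$
with $\xi_i\in\mathbb R^2$ and some $\lambda_{i_0}\ne0$.

Any three of the other nine points can be covered by two lines avoiding $x_{i_0}$. A product of six such lines is a sextic $Q$ with $\sum_i\lambda_iQ(x_i)\ne0$.

Finally, let $H_i=\nabla^2P_0(x_i)$. For small $\epsilon$, the sextic $P_0+\epsilon Q$ has nondegenerate local minimizers
$$x_i(\epsilon)=x_i-\epsilon H_i^{-1}\nabla Q(x_i)+O(\epsilon^2).$$
Suppose that, along some sequence $\epsilon\downarrow0$, nonnegative sextics $G_\epsilon$ of unit norm vanish at all $x_i(\epsilon)$. Their gradients vanish there too. By the first step, a subsequence converges to $cP_0$ with $c\neq0$. Taylor expansion gives
$$G_\epsilon(x_i)=O(\epsilon^2),\qquad\nabla G_\epsilon(x_i)=c\epsilon\nabla Q(x_i)+o(\epsilon).$$
Applying (15) to $G_\epsilon$ yields $\sum_i\xi_i\cdot\nabla Q(x_i)=0$. Applying it to $Q$ then yields $\sum_i\lambda_iQ(x_i)=0$, a contradiction. So $P=P_0+\epsilon Q$ works for small $\epsilon>0$. ∎

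*Proof of Example 1.* Consider the box where $|\theta_1|\le1$ and $|\theta_i-6a|\le1$ for $i\ge2$. Put $q=(N-1)^{-1}\sum_{i\ge2}\varphi(\cdot-\theta_i)$. Factor the term of $\theta_1$ out of the fitted density under the components at $\pm a$, and the other terms under the component at $6a$. This gives
$$\ell(\theta)=\text{const}+\tfrac13\theta_1^2+\tfrac13\mathrm{KL}\big(\varphi(\cdot-6a)\,\|\,q\big)-\mathcal E(\theta),\qquad\mathcal E\ge0.$$

Under each component, the remainder is bounded by at most $N$ terms $\mathbb E\log(1+U)$, where $U$ is the density ratio of a far center to a near center. The two centers are at distance $\Delta\in[5a,7a]$, and their midpoint is at least $3a/2$ from the component mean. Hence
$$\mathbb E\log(1+U)\le7\,\mathbb EU^{1/7}\le7\exp\Big(-\frac\Delta7\Big(\frac{3a}2-\frac\Delta{14}\Big)\Big)\le7e^{-5a^2/7}.$$
For $a\ge5\sqrt{\log N}$, this gives $\mathcal E<1/(100N^2)$.

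The two main terms vanish at the center of the box. If $|\theta_1|=1$, their sum is at least $1/3$. If $|\theta_i-6a|=1$ for some $i\ge2$, Pinsker's inequality with the test function $\cos(y-6a)$ gives
$$\tfrac13\mathrm{KL}\ge\frac{(1-\cos1)^2}{6eN^2}>\frac1{100N^2}.$$
So the minimum of $\ell$ over the box is attained in its interior. There, the mass $2/3$ of $\rho$ at $\pm a$ is at distance at least $a-1$ from every center. ∎
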